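# A SHORT PROOF OF STRONG CONSISTENCY FOR SELF-MODELING NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model $Y_{ij}=f(t_{ij},\theta_i)+\varepsilon_{ij}$, self-modeling nonlinear regression estimates the function $f$ and the individual parameters $\theta_i$ together, by least squares over a sieve followed by a normalization. Kneip and Gasser (1988) established strong consistency as the number of individuals and the smallest number of observations per individual tend to infinity. Their assumptions are identifiability, compactness, continuity of the normalization, a design filling the interval, and independent errors with bounds on second and fourth moments. We give a short proof of their theorem from two lemmas. The first bounds the noise by a random factor depending only on the individual times a deterministic factor depending only on the number of observations. The second locates the limits of the joint empirical distribution of true and fitted parameters. The fourth-moment condition is not needed.

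*AMS subject classifications.* Primary 62J02; secondary 62G05, 60F15.

*Key words and phrases.* Samples of curves, least squares, sieves, strong consistency, maximal inequality, coupling.

## 1. Introduction

Growth studies and many laboratory experiments produce a sample of similar curves, each recorded with error at finitely many points. A common description of such data is

$$Y_{ij}=f(t_{ij},\theta_i)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,T_i. \tag{1}$$

*The design points $t_{ij}$ are nonrandom and lie in a compact interval $J$ of positive length. The parameters $\theta_i$ belong to a subset $\mathscr R$ of a Euclidean space. Neither they nor the continuous function $f\colon J\times\mathscr R\to\mathbb R$ are known.*

Lawton, Sylvestre and Maggio (1972) introduced self-modeling nonlinear regression (SEMOR) for curves that differ by shifts and changes of scale. Kneip and Gasser (1988), cited below as KG, formulated the method for the general model (1), using sieves in the sense of Grenander (1981). Their main theorem asserts strong consistency for $f$, for each $\theta_i$, and for all but a vanishing proportion of the $\theta_i$ simultaneously. It requires no relation between $n$ and the $T_i$.

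Later work uses more structure. Kneip and Engel (1995) obtained asymptotic distributions for a kernel-based procedure under shape invariance, and Bigot and Charlier (2011) studied consistency of Fréchet means in deformable models. The only earlier proof of the general theorem known to us is that of KG.

STATEMENT OF THE PROBLEM. *We seek a simpler, self-contained proof of all three assertions of the theorem of KG, with no additional hypothesis.*

The proof given here has two ingredients. The first is a bound $\eta_T\xi_i$ for the effect of the errors on the fit of curve $i$ from $T$ observations, where $\eta_T\to0$ and the $\xi_i$ have almost surely bounded averages. Because it is a product, the two sample sizes never interact. The second is to follow the *pairs* of true and fitted parameters. Any limit of their empirical distribution is carried by pairs that describe the same curve. Applied to the whole sample, this fact identifies $f$. Applied to one individual, it identifies that individual's parameter.

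Several ideas are borrowed. From KG we retain the passage to limit points, the choice of competitors in the least-squares problem, and the use of a measurable selection to invoke identifiability. Expanding the sum of squares and controlling the cross term uniformly is classical; see Jennrich (1969), Wu (1981) and van de Geer (1987). Inequality (5) below is a moment form of the inequality of Hájek and Rényi (1955); compare Fazekas and Klesov (2001). The product bound is akin to convergence with a regulator in vector lattices. Taking limits of couplings and showing afterwards that they lie on a graph is familiar from optimal transport [see Villani (2009)].

Sections 2 and 3 recall the model and the estimator. Section 4 states the theorem, and Section 5 compares the two proofs. The complete proof is in the Appendix.

## 2. Identifiability of the model

The definitions in this section and the next are due to KG.

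ASSUMPTION 1. The vectors $\theta_1,\theta_2,\dots$ are i.i.d., and their distribution $F$ has compact support $\Theta\subseteq\mathscr R$.

Write $\mathscr F$ for the distributions with compact support in $\mathscr R$, and $H(\mathscr R)$ for the homeomorphisms of $\mathscr R$ onto itself. Spaces of continuous maps carry the topology of uniform convergence on compact sets. Spaces of distributions carry the weak topology. For $g\in C(J\times\mathscr R)$ and $G\in\mathscr F$ we use the following notation.

(a) $g\models f$ means that every curve $f(\cdot,\theta)$, $\theta\in\Theta$, equals $g(\cdot,\vartheta)$ for some $\vartheta\in\mathscr R$.

(b) $G\cong_gF$ means that $G$ is the distribution of a random vector $\vartheta_1$ with $g(\cdot,\vartheta_1)=f(\cdot,\theta_1)$ a.s.

Prior knowledge enters through a class $M\subset C(J\times\mathscr R)$ and a normalizing operator $N\colon M\times\mathscr F\to H(\mathscr R)$. These must satisfy $g(\cdot,N(g,G)(\cdot))\in M$ for all $(g,G)\in M\times\mathscr F$.

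DEFINITION 1. The model is *completely identifiable by $M$ and $N$* when:

(i) $f\in M$.

(ii) If $g\in M$ agrees with $f$ on $J\times\Theta$, and $g(\cdot,\theta)=g(\cdot,\vartheta)$ with $\theta\in\Theta$ and $\vartheta\in\mathscr R$, then $\vartheta=\theta$.

(iii) If $g\in M$, $G\in\mathscr F$, $g\models f$ and $G\cong_gF$, then

$$g(\cdot,N(g,G)(\theta))=f(\cdot,\theta)\qquad\text{for all }\theta\in\Theta. \tag{2}$$

## 3. The SEMOR estimator

The parameters are sought in a fixed set $D$.

ASSUMPTION 2. The model is completely identifiable by $M$ and $N$, and $D$ is a compact set with $\Theta\subseteq D\subseteq\mathscr R$.

Let $\mathscr F_D$ be the set of distributions on $D$. At stage $m$ there are $n_m$ individuals, and the first $T_{i,m}$ observations on individual $i$ are available. The fit of a curve $w\in C(J)$ to these observations is measured by

$$Q_{i,m}(w):=\frac1{T_{i,m}}\sum_{j=1}^{T_{i,m}}\bigl(Y_{ij}-w(t_{ij})\bigr)^2 .$$

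DEFINITION 2. Given a nonempty compact set $A_{r(m)}\subset M$, the SEMOR estimates are formed in two steps.

(i) Let $(\tilde f_m,\tilde\theta_{1,m},\dots,\tilde\theta_{n_m,m})$ minimize $\sum_{i\le n_m}Q_{i,m}(g(\cdot,\vartheta_i))$ over $g\in A_{r(m)}$ and $\vartheta_1,\dots,\vartheta_{n_m}\in D$.

(ii) With $\tilde F_m$ the empirical distribution of the $\tilde\theta_{i,m}$, put

$$h_m:=N(\tilde f_m,\tilde F_m),\qquad \hat f_m:=\tilde f_m(\cdot,h_m(\cdot)),\qquad \hat\theta_{i,m}:=h_m^{-1}(\tilde\theta_{i,m}).$$

REMARK. Minimizers exist by compactness. KG also require the approximation spaces to be finitely parametrized and $N$ to be measurable. Neither is needed here: our conclusions hold on a single event of probability 1, whichever minimizers are chosen.

## 4. Strong consistency

It remains to specify the errors and the design.

ASSUMPTION 3. Equation (1) holds a.s. for all $i,j\in\mathbb N$. In addition:

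(i) The $\varepsilon_{ij}$ are independent, with $E\varepsilon_{ij}=0$ and $E\varepsilon_{ij}^2\le c_i$, where $n^{-1}\sum_{i\le n}c_i\le c<\infty$ for all $n$.

(ii) For every interval $\mathscr J\subseteq J$ of positive length there are $\gamma>0$ and $T_0$ such that $\#\{j\le T:t_{ij}\in\mathscr J\}\ge\gamma T$ for all $T\ge T_0$ and all $i$.

This is Assumption 3 of KG with the fourth-moment bound deleted.

THEOREM. *Let Assumptions 1–3 hold, together with the following conditions.*

(H1) *$\mathscr M\subset M$ is compact and contains a function $f^*$ equal to $f$ on $J\times\Theta$.*

(H2) *The restrictions of $N(\cdot,\cdot)$ and $N(\cdot,\cdot)^{-1}$ to $\mathscr M\times\mathscr F_D$ are continuous at every $(g,G)$ with $g\models f$ and $G\cong_gF$.*

(H3) *The $A_r$ are nonempty compact subsets of $\mathscr M$, and $\sup_{g\in\mathscr M}\inf_{a\in A_r}\sup_{J\times D}|g-a|\to0$ as $r\to\infty$.*

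(H4) *$n_m\to\infty$, $r(m)\to\infty$ and $\tau_m:=\inf_iT_{i,m}\to\infty$ as $m\to\infty$.*

(H5) *$S$ is a compact set with $\Theta\subseteq S\subseteq\mathscr R$, and Definition 1(iii) remains true with $S$ in place of $\Theta$ in (2).*

*Then, with probability 1, as $m\to\infty$:*

(a) *$\hat f_m\to f$ uniformly on $J\times S$.*

(b) *$\hat\theta_{i,m}\to\theta_i$ for every $i$.*

(c) *$n_m^{-1}\#\{i\le n_m:|\hat\theta_{i,m}-\theta_i|\ge\delta\}\to0$ for every $\delta>0$.*

REMARKS. (a) Every hypothesis above is among those of KG or weaker, and the conclusions are theirs. In particular, the parameters need not be independent of the errors, the design need not have a limit distribution, and $S$ need not lie in $D$.

(b) Assertions (b) and (c) come from one stronger statement, relation (7) below. It gives uniform convergence over all individuals whose noise factor $\xi_i$ is below a given level.

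## 5. Conclusions

Four parts of the original argument are no longer needed.

First, KG treat the noise for one curve and for the whole sample by separate partition arguments (their Lemma A). The product bound of Lemma 1 covers both. It also settles a delicate point. In the proof of their Lemma A(b), convergence of a double array along its diagonal is inferred from the vanishing of both iterated limits. This inference needs further justification, as the array $\mathbf 1\{k=l\}$ shows. The assertion itself is correct and follows at once from (3) and (4).

Second, KG convert mean squared error on the design into a supremum-norm error (their Lemma B), and repeat the conversion for a single curve. Here one passes to the limit first. It then suffices to know that a continuous function with a zero in every interval vanishes.

Third, their counting argument for the limit of $\tilde F_m$ disappears. That limit is a marginal of a distribution carried by a graph.

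Fourth, their three subsequence arguments, one for each assertion, are replaced by one.

Like the original, the proof rests on compactness and gives no rate of convergence.

## APPENDIX

We use the following textbook facts.

- *Doob's inequality.* A square-integrable martingale satisfies $E\sup_TW_T^2\le4\sup_TEW_T^2$.
- *Kolmogorov's strong law.* If the $X_i$ are independent and $\sum_i i^{-2}\operatorname{Var}X_i<\infty$, then $n^{-1}\sum_{i\le n}(X_i-EX_i)\to0$ a.s.
- Empirical distributions of i.i.d. random vectors a.s. converge weakly to the common distribution.
- A nonempty compact metric space is a continuous image of the Cantor set, and the distributions on it form a weakly sequentially compact set.

Write $\|\cdot\|$ for the supremum norm on $J$, and $\|X\|_{L^2}=(EX^2)^{1/2}$.

LEMMA 1. *Let Assumption 3(i) hold, and let $U\subset C(J)$ be nonempty and compact. There are constants $\eta_T\downarrow0$ and random variables $\xi_i\ge0$ such that*

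$$\Bigl|\frac1T\sum_{j=1}^Tu(t_{ij})\varepsilon_{ij}\Bigr|\le\eta_T\,\xi_i\qquad\text{for all }u\in U\text{ and }i,T\in\mathbb N, \tag{3}$$

$$\Lambda:=\sup_n\frac1n\sum_{i=1}^n\xi_i<\infty\quad\text{a.s.} \tag{4}$$

PROOF. Let $X_1,X_2,\dots$ be independent and centered, with variances at most $s^2$, and put $W_T:=\sum_{j\le T}j^{-2/3}X_j$. Summation by parts gives $|\sum_{j\le T}X_j|\le2T^{2/3}\sup_l|W_l|$. Since $\sum_jj^{-4/3}\le4$, Doob's inequality yields

$$\Bigl\|\sup_TT^{-2/3}\Bigl|\sum_{j\le T}X_j\Bigr|\Bigr\|_{L^2}\le8s. \tag{5}$$

Let $v_1,v_2,\dots$ be a dense sequence in $U$, and let $B\ge1$ bound the norms of the elements of $U$. Denote the supremum in (5) by $\xi_{i,0}$ when $X_j=|\varepsilon_{ij}|-E|\varepsilon_{ij}|$, and by $\xi_{i,k}$ when $X_j=v_k(t_{ij})\varepsilon_{ij}$. Set

$$\xi_i:=\sqrt{c_i}+\sum_{k\ge0}2^{-k}\xi_{i,k},\qquad \eta_T:=\sup_{u\in U}\,\inf_{k\ge1}\bigl(\|u-v_k\|+2^kT^{-1/3}\bigr).$$

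The $\eta_T$ are nonincreasing. They tend to 0, because for each $\delta>0$ finitely many of the $v_k$ form a $\delta$-net of $U$. Moreover $T^{-1}\sum_{j\le T}|\varepsilon_{ij}|\le\sqrt{c_i}+\xi_{i,0}\le\xi_i$. Writing $u=(u-v_k)+v_k$, we get, for every $k\ge1$,

$$\Bigl|\frac1T\sum_{j\le T}u(t_{ij})\varepsilon_{ij}\Bigr|\le\|u-v_k\|\,\xi_i+T^{-1/3}\xi_{i,k}\le\bigl(\|u-v_k\|+2^kT^{-1/3}\bigr)\xi_i .$$

This proves (3).

The $\xi_i$ are independent, since each depends only on the errors of individual $i$. By (5), $\|\xi_i\|_{L^2}\le(1+16B)\sqrt{c_i}$. Hence $n^{-1}\sum_{i\le n}E\xi_i\le(1+16B)\sqrt c$. Summing over dyadic blocks gives $\sum_ic_i/i^2\le\sum_{k\ge0}4^{-k}2^{k+1}c<\infty$, so Kolmogorov's strong law proves (4). □

Now assume the hypotheses of the theorem. The compact set $\mathscr M$ is metrizable, since restriction to a countable dense subset of $J\times\mathscr R$ maps it continuously and injectively into $\mathbb R^{\mathbb N}$. The set of curves

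$$K:=\{g(\cdot,\vartheta):g\in\mathscr M,\ \vartheta\in D\}\subset C(J)$$

is compact as a continuous image of $\mathscr M\times D$. By (H1) it contains $f(\cdot,\theta)$ for all $\theta\in\Theta$.

Apply Lemma 1 to $U:=K-K$. Fix an outcome for which (1) and (4) hold, all $\theta_i$ lie in $\Theta$, and the empirical distributions of the $\theta_i$ converge to $F$. Such outcomes have probability 1. *Everything that follows is deterministic.*

For $g\in\mathscr M$, define the compact set of matching parameters

$$Z_g:=\{(\theta,\vartheta)\in\Theta\times D:f(\cdot,\theta)=g(\cdot,\vartheta)\}.$$

LEMMA 2. *Let $m\to\infty$ along a subsequence. Let $I_m\subseteq\{1,\dots,n_m\}$ be nonempty, and write $\operatorname{Av}$ for the average over $i\in I_m$. Suppose that:*

(i) *$\tilde f_m\to g$ in $\mathscr M$, and the empirical distribution $\mu_m$ of the pairs $(\theta_i,\tilde\theta_{i,m})$, $i\in I_m$, converges to $\mu$;*

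(ii) *$\operatorname{Av}\xi_i$ remains bounded;*

(iii) *there are curves $w_{i,m}\in K$ with $e_m:=\max_{i\in I_m}\|w_{i,m}-f(\cdot,\theta_i)\|\to0$ and*

$$\operatorname{Av}Q_{i,m}\bigl(\tilde f_m(\cdot,\tilde\theta_{i,m})\bigr)\le\operatorname{Av}Q_{i,m}(w_{i,m}).$$

*Then the support of $\mu$ lies in $Z_g$.*

PROOF. Insert (1) in the inequality of (iii) and expand the squares. The terms $\varepsilon_{ij}^2$ cancel, and (3) bounds both cross terms. Thus

$$\operatorname{Av}\frac1{T_{i,m}}\sum_{j=1}^{T_{i,m}}\bigl(f(t_{ij},\theta_i)-\tilde f_m(t_{ij},\tilde\theta_{i,m})\bigr)^2\le e_m^2+4\eta_{\tau_m}\operatorname{Av}\xi_i\to0. \tag{6}$$

Take a closed interval $\mathscr J\subseteq J$ of positive length, and put

$$\varphi_m(\theta,\vartheta):=\min_{t\in\mathscr J}\bigl(f(t,\theta)-\tilde f_m(t,\vartheta)\bigr)^2 .$$

By Assumption 3(ii), the left side of (6) is at least $\gamma\int\varphi_m\,d\mu_m$ for large $m$. On $\Theta\times D$ the $\varphi_m$ converge uniformly to the continuous function $\varphi\ge0$ defined in the same way from $g$. Hence $\int\varphi\,d\mu=0$, and $\varphi$ vanishes on the support of $\mu$.

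For $(\theta,\vartheta)$ in this support, the continuous function $f(\cdot,\theta)-g(\cdot,\vartheta)$ therefore has a zero in every such $\mathscr J$. It is identically zero. □

PROOF OF THE THEOREM. We prove (a) together with

$$\max\bigl\{|\hat\theta_{i,m}-\theta_i|:i\le n_m,\ \xi_i\le L\bigr\}\to0\qquad\text{for every finite }L>\xi_1. \tag{7}$$

Relation (7) implies (b), because each $\xi_i$ is finite. It also implies (c), because by (4) the proportion of indices $i\le n_m$ with $\xi_i>L$ is at most $\Lambda/L$, and $L$ is arbitrary.

Fix $L$. Let $i_m$ attain the maximum in (7), and let $(t_m,s_m)$ maximize $|\hat f_m-f|$ on $J\times S$. Let $\pi_m$ be the empirical distribution of all the pairs $(\theta_i,\tilde\theta_{i,m})$, $i\le n_m$. By compactness, every subsequence has a further subsequence along which

$$\tilde f_m\to g\in\mathscr M,\qquad\pi_m\to\pi,\qquad(t_m,s_m)\to(t,s),\qquad(\theta_{i_m},\tilde\theta_{i_m,m})\to(\theta^*,\vartheta^*).$$

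It suffices to show that both maxima tend to 0 along this further subsequence.

STEP 1. *$\pi(Z_g)=1$.*

By (H1) and (H3), there are $a_m\in A_{r(m)}$ converging to $f$ uniformly on $J\times\Theta$. The point $(a_m,\theta_1,\dots,\theta_{n_m})$ is a competitor in Definition 2(i). Apply Lemma 2 with $I_m=\{1,\dots,n_m\}$ and $w_{i,m}=a_m(\cdot,\theta_i)$. Its condition (ii) holds by (4).

STEP 2. *There is an $h\in H(\mathscr R)$ such that*

$$g(\cdot,h(\cdot))=f\ \text{ on }J\times S,\qquad Z_g=\{(\theta,h(\theta)):\theta\in\Theta\},\qquad h_m\to h,\qquad h_m^{-1}\to h^{-1}.$$

The first marginal of $\pi$ is $F$. By Step 1, the projection of $Z_g$ to $\Theta$ is a compact set of $F$-measure 1, so it is all of $\Theta$. Thus $g\models f$.

Choose a Borel map $\sigma\colon\Theta\to D$ with graph in $Z_g$. The standard construction [compare Parthasarathy (1967), Chapter I] is as follows. Take a continuous surjection $(p,q)$ from the Cantor set $C\subset[0,1]$ onto $Z_g$, and put $x(\theta):=\min p^{-1}(\theta)$ and $\sigma:=q\circ x$. The map $x$ is Borel because each set $\{x\le y\}=p(C\cap[0,y])$ is compact.

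The distribution $G$ of $\sigma(\theta_1)$ lies in $\mathscr F_D$ and satisfies $G\cong_gF$. Put $h:=N(g,G)$. Then $\bar g:=g(\cdot,h(\cdot))$ belongs to $M$, and by (H5) it equals $f$ on $J\times S$. For $(\theta,\vartheta)\in Z_g$,

$$\bar g(\cdot,h^{-1}(\vartheta))=g(\cdot,\vartheta)=f(\cdot,\theta)=\bar g(\cdot,\theta),$$

so Definition 1(ii) gives $\vartheta=h(\theta)$. Hence $Z_g$ is the graph of $h|_\Theta=\sigma$.

Since $\pi$ is carried by this graph and has first marginal $F$, its second marginal is $G$. Therefore $\tilde F_m\to G$, and (H2) gives $h_m\to h$ and $h_m^{-1}\to h^{-1}$.

STEP 3. *Both maxima tend to 0.*

If continuous maps $\psi_m$ converge to a continuous map $\psi$ uniformly on compact sets and $z_m\to z$, then $\psi_m(z_m)\to\psi(z)$. Indeed, the $z_m$ together with $z$ form a compact set. By Step 2,

$$\hat f_m(t_m,s_m)=\tilde f_m(t_m,h_m(s_m))\to g(t,h(s))=f(t,s)=\lim f(t_m,s_m).$$

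This proves (a).

For (7), note that $h(\theta^*)=\sigma(\theta^*)\in D$. Replacing the single parameter $\tilde\theta_{i_m,m}$ by $h(\theta^*)$ cannot lower the criterion in Definition 2(i). The resulting curve $w_{i_m,m}:=\tilde f_m(\cdot,h(\theta^*))\in K$ converges uniformly to $g(\cdot,h(\theta^*))=f(\cdot,\theta^*)$, and so does $f(\cdot,\theta_{i_m})$. Since $\xi_{i_m}\le L$, Lemma 2 applies with $I_m=\{i_m\}$ and with $\mu$ the point mass at $(\theta^*,\vartheta^*)$. It gives $(\theta^*,\vartheta^*)\in Z_g$, that is, $\vartheta^*=h(\theta^*)$. Consequently

$$\hat\theta_{i_m,m}=h_m^{-1}(\tilde\theta_{i_m,m})\to h^{-1}(\vartheta^*)=\theta^*=\lim\theta_{i_m},$$

which proves (7). □
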